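# The Price of Many Points for Private Distance-Sensitive Filters: Tight Bounds in Every ℓ_p

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-sensitive filter encodes a set of at most $k$ points. It accepts a query within distance $1$ of the set and rejects one at distance more than $c$, each except with probability $\alpha$. Cesaretti recently determined how far the privacy loss of such a filter must exceed the baseline $\ln(1/\alpha)$, for a single point in $\ell_2$ and for $\ell_\infty$ with $c<3$. We determine this excess for every number of points and every $\ell_p$ norm on $\mathbb R^d$. For fixed $c>1$ and $p\ge2$, and all $\alpha\le 1/100$, it is

$$\Theta\Big(\min\big\{d,\ \ln k+d^{1-2/p}\ln^{2/p}(1/\alpha)\big\}\Big)$$

up to an additive constant. For $1\le p<2$ it has the same order as for $p=2$. The optimal space, with or without privacy, has the order of $k$ times the optimal privacy loss.

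Two theorems about general norms underlie the formula. First, every $d$-dimensional norm forces an excess of $\Omega_c(\min\{d,\ln(k/\alpha)\})-O(1)$. Second, if $\alpha\le1/d$ and near and far pairs inside a bounded ball can be told apart with constant communication, then the privacy loss for $k$ points has the order of the loss for one point *plus* $\min\{d,\ln k\}$. Our mechanisms are purely private and use public randomness. They are not computationally efficient.

**Keywords and phrases** differential privacy, distance-sensitive filters, normed spaces, space lower bounds, Hausdorff–Young inequality

## 1 Introduction

A *distance-sensitive filter* [16, 13] is a short description of a set $S$ from which one can tell whether a query is near $S$ or far from it. If the filter is differentially private (DP), it can be published without revealing much about any one element of $S$.

**Background.** Private membership queries with error $\alpha$ need a privacy loss of about $\Lambda:=\ln(1/\alpha)$ [22]. Distance queries can be answered by privately releasing the occupied cells of a partition [7]. In a $d$-dimensional norm, this adds $O_c(d)$ to the loss.

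Cesaretti [8] asked how much of this addition is forced on every mechanism, and called the forced part the *geometric cost* $\Gamma$. That paper shows that $\Gamma=\Theta_c(d)$ in $\ell_\infty^d$ when $c<3$. It also shows that one point in $\ell_2^d$ costs only $\Theta_c(\min\{d,\Lambda\})$, so that partitions can be far from optimal. It leaves open the other $\ell_p$ norms, the range $c\ge3$ in $\ell_\infty$, and the extension of its Euclidean mechanism to more than one point.

**The question.** A filter is meant to hold many points. We ask how its privacy loss and space depend jointly on the norm, the dimension, the error and the number of points $k$.

**Why this is hard.** The lower bounds of [8] examine one data point at a time, so the cost per point that they give does not grow with $k$. A bound that grows must exploit the interaction between the points, while assuming nothing about the shape of the accept set.

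For upper bounds, the natural approach encodes each point separately with error $\alpha/k$. In $\ell_p$ with $p>2$, even an optimal single-point encoding then costs $d^{1-2/p}\ln^{2/p}(k/\alpha)$, capped at $d$. To do better, we let the encoding of each point depend on the others. That dependence must itself be private.

### 1.1 Our results

Throughout, the universe is $\mathbb R^d$, the near radius is $1$, $c>1$ and $\alpha\le1/100$. Privacy lower bounds hold for $(\varepsilon,\delta)$-DP with $\delta\le1/4$, and upper bounds have $\delta=0$. Space is expected length, and public randomness is not counted. The formal statements are Theorems 21, 11 and 16.

▶ **Theorem 1** (Every $\ell_p$; informal). *Fix $c>1$ and $1\le p\le\infty$. Let $\bar p=\max\{p,2\}$ and*

$$\Phi=\min\big\{d,\ \ln k+d^{1-2/\bar p}\Lambda^{2/\bar p}\big\}.$$

*The geometric cost of $k$ points in $\ell_p^d$ is $\Theta_{c,p}(\Phi)$, up to an additive constant. The optimal space is $\Theta_{c,p}(k(\Lambda+\Phi))$ bits, whether or not privacy is required. One mechanism attains both bounds.*

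For example, take $p=4$, constant $\alpha$ and $\ln k=\sqrt d$. A fixed partition costs $d$, and separate encodings cost $d^{3/4}$. The optimum is $\sqrt d$.

The term $\ln k$ is present in every norm.

▶ **Theorem 2** (Every norm; informal). *In every $d$-dimensional normed space,*

$$\Gamma\ge\Omega_c\big(\min\{d,\ln(k/\alpha)\}\big)-O(1).$$

*Every filter, private or not, uses $\Omega_c\big(k(\Lambda+\min\{d,\ln k\})\big)$ bits.*

In particular, when $d\ge\ln k$, no norm has filters with $o(\log k)$ bits per point, even at constant error and an arbitrarily large constant gap. When $\ln(k/\alpha)\ge d$, partitions are optimal up to constants in every norm.

To state the converse, let $b(c)$ be the number of bits of one-way communication needed to tell near pairs from far pairs *inside a ball of radius $6c$* (Definition 13). Let $\varepsilon^*(k,\alpha)$ be the optimal privacy loss.

▶ **Theorem 3** (Additivity; informal). *In every $d$-dimensional normed space, if $\alpha\le1/d$, then*

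$$\varepsilon^*(k,\alpha)=\Theta\big(\varepsilon^*(1,\alpha)+\min\{d,\ln k\}\big),$$

*with constants that depend only on $c$ and $b(c)$.*

The parameter $b(c)$ is bounded independently of the dimension for subspaces of $L_p$, for each finite $p$ and each $c>1$. For sufficiently large constant $c$, the same holds in the Schatten classes with finite $p$, and in spaces of finite cotype with an unconditional basis (Lemma 15). Theorem 3 applies there without our having to know the cost of one point.

**Table 1.** The geometric cost for fixed $c$ and $p$, with additive constants omitted.

| Norm | Earlier bounds [7, 8] | This paper, for every $k$ |
|---|---|---|
| $\ell_p$, $p\le2$ | $\Omega(\min\{d,\Lambda\})$, tight for $p=2$, $k=1$ | $\Theta(\min\{d,\ln k+\Lambda\})$ |
| $\ell_p$, $2<p<\infty$ | $\Omega(\min\{d,\Lambda\})$ and $O(d)$ | $\Theta(\min\{d,\ln k+d^{1-2/p}\Lambda^{2/p}\})$ |
| $\ell_\infty$ | $\Theta(d)$ for $c<3$ | $\Theta(d)$ for every $c$ |
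| arbitrary | $O(d)$ | $\Omega(\min\{d,\ln k+\Lambda\})$ |

### 1.2 Techniques

**The lower bound: two frequency bands.** We store $k$ random points and average the acceptance function over unit balls. The average must be large at the data points and small at a fresh random point. We split it into two Fourier bands. By the sharp Hausdorff–Young inequality, the band that survives averaging is too narrow to distinguish $k$ sample points from fresh ones. The other band must therefore be large at the data. But it has little energy, so it confines the data to a set of small volume. This costs both privacy and space.

**The upper bound: private carving.** At each distance scale, we privately publish the centres of dense balls. Points in such a ball are described relative to its centre, which is cheap even at error $\alpha/k$. A far query then has only $\mathrm{poly}(d/\alpha)$ points left to rule out, and only these need a union bound. Each point is assigned to a centre at most once, so the privacy loss does not accumulate over scales.

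**The last logarithm in $\ell_p$.** A union bound over $\mathrm{poly}(d)$ points still loses a power of $\ln d$ at constant error. We remove it by carving again, using random approximate centres that are cheaper to publish.

### 1.3 Related work

The closest work is [8]. Lemma 5 extends its test-family method to $k$ points, and Lemma 8 is a data-dependent form of the partition framework of [7].

The space lower bounds of Goswami et al. [13] concern Hamming filters without false negatives. Indyk and Wagner [14] prove a lower bound of order $k\log k$ for Euclidean sketches that report nearest neighbours with approximation close to $1$. Theorem 2 concerns a yes/no answer with two-sided error, at any gap and in any norm.

For one point and constant error, the lower bound $d^{1-2/p}$ is essentially that of Bar-Yossef et al. [5]. We extend their Hellinger-distance argument to small error. Ganguly and Woodruff [11] show that linear sketches need $\Omega(d^{1-2/p}\Lambda)$ measurements when $\Lambda$ is at most a small multiple of $d^{2/p}$. Our encodings are nonlinear. They combine threshold and precision sampling [10, 2], rounding with smooth bounded noise [15], and sampling from a shared Poisson process [20].

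Removing dense balls and handling each one around its centre is standard in data-dependent near-neighbour search [4, 3, 18]. Our privacy analysis of this step uses the one-sided repeated-threshold and subsampling arguments of Ghazi et al. [12]. Dimension-free protocols for the related problem of estimating inner products of bounded vectors appear in [17, 1].

### 1.4 Limitations

We do not determine the dependence on $c$ and $p$. We work in $\mathbb R^d$, whereas [8] works mainly on a discrete torus, and we make no lower-bound claim for lattices with a small fixed radius. For general norms and $\alpha>1/d$, the upper bound in Theorem 3 loses a factor $1+(\ln d)/\Lambda$ on its first term. Our mechanisms use unlimited public randomness and may take exponential time.

## 2 Model and the transfer lemmas

Fix a norm on $\mathbb R^d$. Points $x,y$ are *near* if $\|x-y\|\le1$ and *far* if $\|x-y\|>c$. All maps are assumed measurable.

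▶ **Definition 4** (Filter). *A filter maps a set $S$ with $|S|\le k$, together with public randomness $\mathsf R$, to a random prefix-free string $\Pi$. Queries are answered from $O=(\Pi,\mathsf R)$.*

- *A fixed query near some point of $S$ is accepted with probability at least $1-\alpha$.*
- *A fixed query far from every point of $S$ is accepted with probability at most $\alpha$.*

*The filter is $(\varepsilon,\delta)$-DP if $\Pr_S[O\in T]\le e^\varepsilon\Pr_{S'}[O\in T]+\delta$ for all events $T$ and all $S,S'$ that differ by adding or removing a point. Its space is $\sup_S\mathbb E|\Pi|$.*

Fix $\delta\in[0,1/4]$. Let $\varepsilon^*(k,\alpha)$ be the infimum of the achievable $\varepsilon$, and put $\Gamma=\varepsilon^*(k,\alpha)-\Lambda$. Comparing a singleton with the empty set gives $1-\alpha\le e^\varepsilon\alpha+\delta$. Hence

$$\varepsilon^*(k,\alpha)\ge\varepsilon^*(1,\alpha)\ge\Lambda-1\ge\Lambda/2. \tag{1}$$

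### 2.1 Tools for lower bounds

▶ **Lemma 5** (Transfer). *Let $S=\{x_1,\dots,x_k\}$ consist of independent uniform points of a convex body $\Omega$. Suppose the output determines a set $G\subseteq\Omega$ such that $\operatorname{vol}G\le\omega\operatorname{vol}\Omega$ always, and $\Pr[x_1\in G]\ge\frac12$. Then*

$$\mathbb E|\Pi|\ge k\big(\tfrac12\ln\tfrac1\omega-1\big).$$

*If the filter is $(\varepsilon,\delta)$-DP, then also $\varepsilon\ge\ln\frac1{4\omega}$.*

**Proof.** We may assume $\omega\le1$. On input $S\setminus\{x_1\}$, the output is independent of $x_1$, so $x_1\in G$ with probability at most $\omega$. Privacy therefore gives $\frac12\le e^\varepsilon\omega+\frac14$.

Data processing for the event $\{x_i\in G\}$ gives $I(x_i;O)\ge\frac12\ln\frac1\omega-\ln2$. Since the points are independent of each other and of $\mathsf R$,

$$\sum_i I(x_i;O)\le I(x_1,\dots,x_k;O)\le H(\Pi\mid\mathsf R)\le(\ln2)\,\mathbb E|\Pi|. \tag{2}$$

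The space bound follows. ◀

▶ **Lemma 6** (Truncation). *Let $P_x$ and $P_\emptyset$ be the laws of $O$ on $\{x\}$ and $\emptyset$ for an $(\varepsilon,\delta)$-DP filter. There are probability laws $P'_x$ with*

$$P'_x\le\tfrac43P_x\qquad\text{and}\qquad P'_x\le\tfrac43e^\varepsilon P_\emptyset.$$

**Proof.** The measure $\min\{P_x,e^\varepsilon P_\emptyset\}$ has mass at least $1-\delta\ge\frac34$. Normalize it. ◀

### 2.2 Tools for upper bounds

▶ **Definition 7** (Labelling scheme). *On input $S$, a scheme publishes a random string called its* header*. The header and the public randomness determine a label $\ell(x)$, from a countable set, for every point $x$. They also determine a list $\mathcal L(y)$ of at most $\kappa$ labels for every query $y$. We say that $x$* passes *at $y$ if $\ell(x)\in\mathcal L(y)$.*

*The scheme has* error $\beta$ *if both of the following hold:*

- *a point of $S$ near $y$ fails to pass at $y$ with probability at most $\beta$;*
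- *if $y$ is far from $S$, some point of $S$ passes at $y$ with probability at most $\beta$.*

*The scheme is* $\eta$-add-private *if, for every value of the public randomness, adding a point multiplies the probability of each header by at most $e^\eta$.*

A public-coin one-way protocol with $b$ bits is a scheme with no header and $\kappa=2^b$: the label is the message, and the list consists of the accepted messages.

The *product* of independent schemes uses tuples of labels and products of lists. A point passes the product exactly when it passes every factor. The values of $\eta$ and of $\ln\kappa$ add.

▶ **Lemma 8** (From labels to filters). *An $\eta$-add-private scheme with error $\alpha/2$ gives a pure-DP filter with $\varepsilon\le\Lambda+\eta+\ln(4\kappa)$. Its space is at most the largest expected header length plus $O(k\ln(\kappa/\alpha))$.*

**Proof.** Discard each point independently with probability $\alpha/2$, and run the scheme on the rest. Hash the labels into an array of $N=\lceil4k\kappa/\alpha\rceil$ bits by an independent public random function. Set the bit of each retained point's label. In addition, set each bit independently with probability $\alpha/(4\kappa)$. Publish the header and the array. Accept $y$ if some label in $\mathcal L(y)$ has its bit set.

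*Correctness.* A near query fails with probability at most $\alpha/2+\alpha/2$. A far query is accepted only through an error of the scheme, a hash collision or a noise bit. These have probabilities at most $\alpha/2$, $\alpha/4$ and $\alpha/4$.

*Privacy.* Fix the header and the public randomness. Adding a retained point leaves the other labels unchanged and forces one more bit. This multiplies the probability of any array by at most $4\kappa/\alpha$. So adding a point multiplies the probability of an output by at most $4\kappa e^\eta/\alpha$. It multiplies it by at least $\alpha/2$, because the point may be discarded.

*Space.* An array with $j$ set bits takes $j\log_2(eN/j)+O(\log(j+2))$ bits. Now use $\mathbb Ej\le2k+1$ and concavity. ◀

▶ **Proposition 9** (Nets; cf. [7]). *In every norm, and for every $k$, there is a pure-DP filter with $\varepsilon\le\Lambda+O_c(d)$ and space $O_c(k(\Lambda+d))$.*

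**Proof.** Take a maximal $\frac{c-1}2$-separated set. Label $x$ by a nearest net point, and list at $y$ the net points within distance $\frac{c+1}2$. This scheme makes no errors. A volume bound gives $\kappa\le(1+2\frac{c+1}{c-1})^d$. Apply Lemma 8. ◀

## 3 Every norm: a two-band test

We use the Fourier transform with kernel $e^{-2\pi i\langle x,\xi\rangle}$. For $q\ge2$ and $q'=q/(q-1)$, the Babenko–Beckner inequality [6] on $\mathbb R^m$ states that

$$\|\hat u\|_q\le\big(q'^{1/q'}/q^{1/q}\big)^{m/2}\|u\|_{q'}.$$

For the indicator of a set, the right side depends only on its volume. This is why the argument works in every norm.

▶ **Lemma 10.** *Let $u$ be the indicator of a symmetric convex body of volume $1$ in $\mathbb R^m$, and let $q\ge2$. Then $u=u_1+u_2$ for real functions $u_1,u_2\in L^2$ with*

$$\|u_1\|_2^2\le(e^3/q)^{m/2},\qquad \|\hat u_2\|_\infty\le e^{-m/q}.$$

**Proof.** Put $\tau=e^{-m/q}$ and $\hat u_1=\hat u\,\mathbf 1[|\hat u|>\tau]$. This function is real and even, so $u_1$ is real. Since $q'^{q/q'}\le e$, the inequality above gives $\int|\hat u|^q\le(e/q)^{m/2}$. By Plancherel's theorem,

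$$\|u_1\|_2^2\le\tau^{2-q}\int|\hat u|^q\le e^m(e/q)^{m/2}.\qquad◀$$

▶ **Theorem 11** (Formal version of Theorem 2). *Let*

$$q=e^6c^2,\qquad m=\min\Big\{d,\Big\lfloor\frac{\ln(k/\alpha)}{\ln q}\Big\rfloor\Big\}.$$

*In every $d$-dimensional normed space, $\Gamma\ge m/q-O(1)$. Every filter has space at least*

$$\tfrac k2\max\{1,\ \Lambda+m/q-O(1)\}.$$

*The hidden constants are absolute.*

**Proof.** For the space bound $k/2$, store a uniformly random subset of $k$ pairwise far points, and apply Fano's inequality to each membership bit. For the remaining bounds, suppose first that $m\ge4q$.

*The instance.* Restrict to an $m$-dimensional subspace, with coordinates in which its unit ball $B$ has volume $1$. Put

$$\rho=c(k/\alpha)^{1/m},\qquad \Omega=\rho B,\qquad \Omega^+=(\rho+1)B.$$

The volume of $\Omega$ is $V=kc^m/\alpha$. Since $\rho\ge q$, the volume of $\Omega^+$ is $V^+\le e^{m/q}V$. Store $k$ independent uniform points $x_1,\dots,x_k$ of $\Omega$.

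For $y\in\Omega^+$, let $f(y)$ be the probability that $y$ is accepted, given $O$. Put $f=0$ elsewhere. Correctness gives

$$\mathbb E\|f\|_2^2\le\mathbb E\int f\le\alpha V^++kc^m\le2\alpha V^+.$$

Let $W=20\alpha V^+$, and replace $f$ by zero whenever $\|f\|_2^2>W$. This happens with probability at most $0.1$.

Let $u=\mathbf 1_B$ and $g=f*u$, so that $0\le g\le1$. Before the replacement, $\mathbb Eg(x_1)\ge1-\alpha$. Now let $x'$ be a fresh uniform point of $\Omega$. For each $v\in B$, the point $x'+v$ lies within distance $c$ of $S$ with probability at most $kc^m/V=\alpha$. Hence $\mathbb Eg(x')\le2\alpha$. Markov's inequality gives

$$\Pr[g(x_1)\ge0.8]\ge0.85,\qquad \Pr[g(x')>0.2]\le0.1. \tag{3}$$

Write $g=g_1+g_2$, where $g_j=f*u_j$ and $u_1,u_2$ come from Lemma 10.

*The second band is rarely large.* Let $G=\{x\in\Omega:|g_2(x)|>0.2\}$. By Plancherel's theorem,

$$\operatorname{vol}G\le25e^{-2m/q}W\le\omega V,\qquad \omega:=500\,\alpha e^{-m/q}\le0.1.$$

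*The first band cannot find the data.* Let $\varphi$ equal $0$ below $0.4$, equal $1$ above $0.6$, and be linear in between. It is $5$-Lipschitz. The data points are exchangeable, so

$$\mathbb E\varphi(g_1(x_1))-\mathbb E\varphi(g_1(x'))\le\Delta,$$

where

$$\Delta:=\mathbb E\sup_{\|h\|_2^2\le W}\Big[\frac1k\sum_i\varphi\big((h*u_1)(x_i)\big)-\mathbb E_{x'}\varphi\big((h*u_1)(x')\big)\Big].$$

Symmetrization with independent signs $s_i$ costs a factor $2$. The contraction principle [19] then removes $\varphi$ at the cost of its Lipschitz constant. Thus

$$\Delta\le10\sqrt W\ \mathbb E\Big\|\frac1k\sum_is_i\,u_1(x_i-\cdot)\Big\|_2\le10\sqrt{W/k}\ \|u_1\|_2.$$

It follows that

$$\Delta^2\le2000\,e^{m/q}c^m(e^3/q)^{m/2}\le2000\,e^{-m},$$

and so $\Delta\le0.1$.

*Conclusion.* At a point of $\Omega\setminus G$, the inequality $g\ge0.8$ implies $\varphi(g_1)=1$, and $g\le0.2$ implies $\varphi(g_1)=0$. By (3),

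$$0.85-\Pr[x_1\in G]\le\mathbb E\varphi(g_1(x_1))\le0.1+\omega+\Delta\le0.3.$$

So $\Pr[x_1\in G]\ge\frac12$, and Lemma 5 gives both bounds.

Finally, if $m<4q$, the term $m/q$ is absorbed by the constant. Use the same instance on a line, where $V^+\le1.01V$, and take $G=\{x\in\Omega:f(x)\ge\frac12\}$. This set has volume at most $4W\le81\alpha V$. It contains $x_1$ with probability at least $0.9-2\alpha$. Lemma 5 again applies. ◀

## 4 Many points: private carving

### 4.1 Carving

A *stage* has a countable ordered set of candidate centres. Each point $x$ *votes* for a finite set $\mathcal V(x)$ of candidates. Each query $y$ has a set $\mathcal Q(y)$ of at most $K$ candidates. These sets depend only on public randomness.

Given a budget $\eta>0$ and a failure parameter $\beta\le\frac12$, put

$$N=\lceil K^2/\beta\rceil,\qquad t=2\lceil2(\ln N)/\eta\rceil. \tag{4}$$

Hash the candidates into $N$ slots by a fresh public random function, and process the slots in order. At each slot, let $n$ be the number of *active* data points that vote for a candidate in it. Publish the slot with probability $\min\{1,e^{\eta(n-t)}\}$. If it is published, those points become inactive, and each is *assigned* to the first candidate in the slot for which it votes.

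A *carving* starts with all points active and runs several stages with the same $\eta$. Its header lists the published slots. In each stage, let $\mathcal Q^*(y)$ be the members of $\mathcal Q(y)$ that lie in published slots. If there are more than $k$ of them, we say that $y$ *overflows* and put $\mathcal Q^*(y)=\emptyset$.

▶ **Lemma 12** (Carving).

1. *The header is $\eta$-add-private, however many stages there are.*
2. *After a stage, each of its candidates has fewer than $t$ active voters.*
3. *A fixed query overflows in a given stage with probability at most $2\beta$.*
4. *With $J$ stages, the expected header length is $O(\eta k+J)$.*

**Proof.** (1) Fix a header. It determines, for each point separately, the slot at which that point is assigned, if any. Add a point $x$. Before its assignment, $x$ contributes only to unpublished slots, and it can only lower the probability that they stay unpublished. At its assignment, it raises the publication probability by a factor of at most $e^\eta$. Afterwards it has no effect.

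(2) A slot with $n\ge t$ is always published, and the active set only shrinks.

(3) Call a slot *light* if $n<t/2$ when it is processed. A light slot is published with probability at most $N^{-2}$. So, except with probability $1/N\le\beta$, none is published, and then at most $k$ slots are published in the stage. The hash is injective on $\mathcal Q(y)$ except with probability $\beta$.

(4) A published slot takes $O(\ln N)=O(\eta t)$ bits. If it is not light, it deactivates at least $t/2$ points. Light slots and delimiters contribute $O(1)$ expected bits per stage. ◀

To turn a carving into a scheme, we equip each stage with a set of strings and a test. A point $x$ assigned to $o$ in stage $j$ gets the label $(j,o,a)$, where the string $a$ describes $x$ relative to $o$. An unassigned point gets the label $\bot$. The list of $y$ contains $\bot$ and every triple $(j,o,a)$ with $o\in\mathcal Q_j^*(y)$ that the test accepts at $y$. If each of the $J$ stages has at most $A$ strings, then

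$$\kappa\le1+JkA. \tag{5}$$

### 4.2 A private shortlist

▶ **Definition 13** (Local complexity). *Let $b(c)\ge1$ be the least message length of a public-coin one-way protocol that distinguishes near pairs from far pairs with error $1/3$, under the promise $\|x\|,\|y\|\le6c$.*

▶ **Proposition 14** (Shortlist). *For every norm and every $\beta\le\frac12$, there is a $1$-add-private scheme with the following properties.*

- *A data point near $y$ passes at $y$ except with probability $4\beta$.*
- *If $y$ is far from $S$, then at most $(d/\beta)^{O(1)}$ points pass at $y$, except with probability $\beta$.*
- *We have $\ln\kappa=O(b(c)\ln(k/\beta)+\ln d)$, and the expected header length is $O(k+\ln(d/\beta))$.*

*All hidden constants are absolute.*

**Proof.** By Auerbach's lemma, there are coordinates with $\|v\|_\infty\le\|v\|\le d\|v\|_\infty$. Take a randomly shifted grid of side $d/\beta$. It separates a near pair with probability at most $\beta$, and its cells have diameter at most $d^2/\beta$. Label each point by its cell, and let a query list only its own cell. We take the product of this scheme with the following carving.

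Let $R_j=2^jc$, and let $J\ge1$ be least with $R_J\ge d^2/\beta$. Run stages $j=1,\dots,J$ with $\eta=1$ and failure parameter $\beta/J$. In stage $j$:

- the candidates form a maximal $R_j$-separated set;
- $\mathcal V(x)$ consists of the candidates within $2R_j$ of $x$;
- $\mathcal Q(y)$ consists of the candidates within $3R_j$ of $y$.

We may take $K=7^d$, so $t=O(d+\ln(J/\beta))$.

The string and the test are those of the protocol in Definition 13, applied to $(x-o)/2^{j-1}$ and $(y-o)/2^{j-1}$. Both inputs have norm at most $6c$. The test distinguishes $\|x-y\|\le2^{j-1}$ from $\|x-y\|>R_{j-1}$. Amplify it to error $\beta/k$, using coins independent of the carving. The size bounds now follow from (5) and Lemma 12.

If $x$ is near $y$, then $\mathcal V(x)\subseteq\mathcal Q(y)$ in every stage. So $x$ fails only through the grid, an overflow or the test. These have total probability at most $4\beta$.

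Now let $y$ be far from $S$. All points within $R_j$ of $y$ vote in stage $j$ for a candidate nearest to $y$. So fewer than $t$ of them are active after that stage. No data point lies within $R_0$ of $y$.

Consequently, fewer than $t$ of the points assigned in stage $j$ lie within $R_{j-1}$ of $y$. The other assigned points all fail to pass, except with total probability $\beta$. An unassigned point that passes shares a cell with $y$, so it lies within $R_J$ of $y$. There are fewer than $t$ such points. At most $(J+1)t=(d/\beta)^{O(1)}$ points pass in all. ◀

### 4.3 The additivity theorem

▶ **Lemma 15** (Norms of bounded local complexity).

1. *For $1\le p<\infty$ and $c>1$, every finite-dimensional subspace of $L_p$ has $b(c)=O_{c,p}(1)$.*
2. *Suppose the unit ball of a Banach space $E$ is uniformly homeomorphic to a subset of Hilbert space. Then there is $c_0(E)$ such that, for $c\ge c_0(E)$, every finite-dimensional subspace of $E$ has $b(c)=O(1)$.*

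The proof is in Appendix A. The hypothesis of part 2 holds for spaces of finite cotype with an unconditional basis [21], and for the Schatten classes with $1\le p<\infty$ [23].

▶ **Theorem 16** (Formal version of Theorem 3). *For any $d$-dimensional norm, put*

$$E=\Big(1+\frac{\ln d}{\Lambda}\Big)\varepsilon^*(1,\alpha)+b(c)\ln\frac k\alpha.$$

*There is a pure-DP filter for $k$ points with privacy loss $O(E)$ and space $O(kE)$, with absolute constants. If $\alpha\le1/d$, then*

$$\varepsilon^*(k,\alpha)=\Theta_{c,b(c)}\big(\varepsilon^*(1,\alpha)+\min\{d,\ln k\}\big).$$

**Proof.** Take a single-point filter with $\varepsilon\le\varepsilon^*(1,\alpha)+1$. We first turn it into a one-way protocol. Publicly draw independent samples from $P_\emptyset$. By Lemma 6 and rejection sampling, the holder of $x$ can select one with law $P'_x$. Its index exceeds $\lceil\frac43e^\varepsilon\Lambda\rceil$ with probability at most $\alpha$. The message is the index, or a failure symbol if the index is too large. The receiver queries the selected sample, and rejects on failure.

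This protocol has $O(\varepsilon)$ bits and error at most $3\alpha$. A majority of $n$ copies has error at most $(12\alpha)^{n/2}\le\alpha^{n/5}$.

Apply Proposition 14 with $\beta=\alpha/10$, and let $k_1=(d/\alpha)^{O(1)}$ be its bound on the number of passing points. Taking $n=O(1+(\ln d)/\Lambda)$ reduces the protocol's error to $\beta/k_1$. The product of the two schemes has error at most $5\beta=\alpha/2$. Lemma 8 and (1) give the first claim.

For the second claim, the upper bound follows from the first when $\ln k\le d$, and from Proposition 9 otherwise. The lower bound follows from (1) and Theorem 11. ◀

## 5 ℓ_p: matching bounds

For $p\ge2$, write

$$M(L)=d^{1-2/p}L^{2/p}.$$

If $1\le L\le d$, then $L\le M(L)\le d$.

### 5.1 The cost of one point

▶ **Proposition 17.** *Let $2\le p\le\infty$ and $n=\min\{d,\lfloor\Lambda\rfloor\}$. In $\ell_p^d$, we have $\varepsilon^*(1,\alpha)=\Omega(M(n)/c^2)$. Every filter for $k$ points has space $\Omega(kM(n)/c^2)$.*

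**Proof.** Let $x$ be uniform on the grid $d^{-1/p}\{0,\dots,N-1\}^d$, with $N$ large. Consider any random output $O$ of $x$ from which near and far grid queries can be answered with error $\frac43\alpha$. We claim that

$$I:=I(x;O)=\Omega(M(n)/c^2).$$

The privacy bound follows by using the laws $P'_x$ of Lemma 6, for which $I\le\varepsilon+\ln\frac43$. For space, place independent points in $k$ mutually far translates of the grid and use (2).

*Information bounds local variation.* Identify the grid with $\mathbb Z_N^d$. Write $x=z+v$, where $z\in\mathbb Z_N^d$ and $v\in\{0,1\}^d$ are independent and uniform. Fix a common dominating measure. Let $\psi_z$ be the square root of the density of $O$ given $z$. Define $\psi_z^{j,a}$ in the same way, conditioning also on $v_j=a$. These are unit vectors in $L^2$, and $\psi_z^{j,1}=\psi_{z+e_j}^{j,0}$.

Relative entropy dominates the squared distance between square-root densities. Therefore

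$$I(v_j;O\mid z)\ge\tfrac12\mathbb E\big[\|\psi_z^{j,0}-\psi_z\|^2+\|\psi_z^{j,1}-\psi_z\|^2\big]\ge\tfrac14D_j,$$

where $D_j=\mathbb E\|\psi_z-\psi_{z+e_j}\|^2$. The second inequality follows by shifting $z$ to $z+e_j$ in the first term and using the triangle inequality.

The $v_j$ are independent, so $\sum_jD_j\le4I$. Choose a set $J$ of $n$ coordinates with $\sum_{j\in J}D_j\le4nI/d$.

*A long walk keeps some overlap.* By Parseval's identity, there is a probability measure $\nu$ on the frequencies of $\mathbb Z_N^d$ such that

$$\mathbb E_z\langle\psi_z,\psi_{z+w}\rangle=\int\cos\langle\xi,w\rangle\,d\nu(\xi).$$

In particular, $D_j=2\int(1-\cos\xi_j)\,d\nu$. Let $w$ be zero outside $J$. On $J$, let its coordinates be independent rate-one continuous-time simple random walks at time $T$. By Jensen's inequality,

$$\mathbb E\langle\psi_z,\psi_{z+w}\rangle=\int e^{-T\sum_{j\in J}(1-\cos\xi_j)}\,d\nu\ge e^{-2TnI/d}. \tag{6}$$

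*Correctness limits the overlap.* Put $s=c(2d/n)^{1/p}$ and $T=Cs^2$, for a large absolute constant $C$. Each value of $w_j$ has probability $O(T^{-1/2})$. So, except with probability $e^{-6n}$, at least $n/2$ coordinates satisfy $|w_j|>s+1$.

Suppose this holds and no wrap-around occurs. Then, for every $v$, the query $z$ is near $z+v$ and far from $z+w+v$. Splitting the inner product according to the answer and applying Cauchy–Schwarz gives $\langle\psi_z,\psi_{z+w}\rangle\le2\sqrt{4\alpha/3}$.

The probability of wrap-around tends to zero as $N\to\infty$. For large $N$, the left side of (6) is therefore at most

$$2\sqrt{4\alpha/3}+e^{-6n}+o(1)\le e^{-n/4},$$

where we used $\alpha\le1/100$ and $n\le\Lambda$. Hence $I\ge d/(8T)$, which proves the claim. ◀

### 5.2 Approximate centres

In this subsection and the next, $2<p<\infty$, and constants may depend on $c$ and $p$. The first lemma says that it is enough to know a difference vector up to a random precision in each coordinate.

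▶ **Lemma 18** (Precision test). *For $1\le L\le d$, there are random precisions $\sigma_1,\dots,\sigma_d>0$ and a test on $\mathbb R^d$, determined by them, with the following properties. Call $w$ an* approximation *of $v$ if $|w_j-v_j|\le2\sigma_j$ for all $j$. For each fixed $v$:*

1. *If $\|v\|_p\le1$, the test accepts every approximation of $v$, except with probability $e^{-L}$.*
2. *If $\|v\|_p>c$, it rejects every approximation, except with probability $e^{-L(\|v\|_p/c)^p}$.*
3. *Let $R\ge1$, $\|v\|_p\le R$ and $n=\lceil CLR^p\rceil$. Except with probability $e^{-L}$, at most $n$ coordinates have $|v_j|>\sigma_j$, and all have $|v_j|\le e^n\sigma_j$.*

The second lemma provides short lists of possible approximations.

▶ **Lemma 19** (Nested lists). *Along with these precisions, one can draw a countable set $\mathcal O\subset\mathbb R^d$ and finite subsets $\mathcal P_K(x)\subseteq\mathcal O$, for $K\ge1$ and $x\in\mathbb R^d$. For fixed arguments, each of the following fails with probability at most $e^{-L}$.*

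1. *$\mathcal P_{e^{2L}}(x)$ contains a point $o$ with $|o_j-x_j|\le\sigma_j$ for all $j$.*
2. *$|\mathcal P_K(x)|\le Ke^L$.*
3. *$\mathcal P_K(x)\subseteq\mathcal P_{K'}(y)$, provided that $R\ge1$, $\|x-y\|_p\le R$ and $\ln K'\ge C(\ln K+R^pM(L))$.*

The proofs are in Appendices B and C.

The two lemmas give a scheme without a header, which we call the *base scheme at confidence $L$*. Label $x$ by the first point that satisfies Lemma 19(1). If there is none, use a label that is in no list. Let $K'$ be given by Lemma 19(3) for $K=e^{2L}$ and $R=1$. At $y$, list the points $o\in\mathcal P_{K'}(y)$ for which the test accepts $o-y$. Use the empty list if $|\mathcal P_{K'}(y)|>K'e^L$.

The base scheme has $\ln\kappa=O(M(L))$. A near point fails to pass with probability at most $4e^{-L}$. A point at distance $D>c$ passes with probability at most

$$e^{-L(D/c)^p}. \tag{7}$$

### 5.3 Carving with approximate centres

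▶ **Proposition 20.** *For $2<p<\infty$, there is a pure-DP filter for $k$ points in $\ell_p^d$ with*

$$\varepsilon\le\Lambda+O_{c,p}(\ln k+M(\Lambda))$$

*and space $O_{c,p}(k(\Lambda+\ln k+M(\Lambda)))$.*

**Proof.** We take the product of three independent schemes: a shortlist, a base scheme and a second carving.

*The first two schemes.* Use Proposition 14 with $\beta=\alpha/20$. Here $b(c)=O(1)$ by Lemma 15. Let $k_1\le(d/\alpha)^A$ be its bound on the number of passing points, where $A$ is absolute.

Put $L_0=C_0\Lambda$ for a large constant $C_0\ge4A$, and let $L_i=2^iL_0$. Let $I\ge0$ be least with $e^{L_I/2}\ge k_1$. If $\Lambda\ge\ln d$, then $I=0$. Otherwise $L_I=O(\ln d)$.

If $L_I>d$, then $d=O(\Lambda)$, so $M(\Lambda)=\Omega(d)$ and Proposition 9 suffices. We therefore assume $L_I\le d$. The second scheme is the base scheme at confidence $L_0$.

*The second carving.* This has budget $\eta=d^{1-2/p}$ and stages $i=I,I-1,\dots,1$, in that order. Stage $i$ uses a fresh copy of Lemmas 18 and 19 with $L=L_i$, and has failure parameter $e^{-L_i}$.

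Put $R_i=cL_i^{1/p}$ and $K_0=e^{2L_i}$. Use Lemma 19(3) to obtain $K_1$ from $K_0$ at radius $R_i$, and then $K_2$ from $K_1$ at radius $1$. Thus

$$\ln K_2=O(L_iM(L_i))=O(\eta L_i^2).$$

Let $n=O(L_i^2)$ be given by Lemma 18(3) at radius $R_i$. The strings of the stage are the vectors $z\in\mathbb Z^d$ with at most $n$ nonzero entries, each of absolute value at most $e^n+2$. Write $z\sigma$ for the coordinatewise product. The stage is defined as follows.

- The candidates are the points of $\mathcal O$.
- A point $x$ votes for $o\in\mathcal P_{K_1}(x)$ if $o+z\sigma$ is an approximation of $x$ for some string $z$. If $x$ is assigned to $o$, its label uses the first such string.
- The query set is $\mathcal Q(y)=\mathcal P_{K_2}(y)$, or the empty set if this has more than $K_2e^{L_i}$ elements.
- The test at $y$ is the precision test applied to $o+z\sigma-y$.

By (4), the threshold of the stage is $t_i=O(L_i^2)$, with a constant independent of $C_0$. For large $C_0$, it follows that

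$$t_i\le e^{L_i/4}=e^{L_{i-1}/2}. \tag{8}$$

*Near queries.* Let $x\in S$ be near $y$. In stage $i$, the possible failures are that $\mathcal P_{K_1}(x)\not\subseteq\mathcal P_{K_2}(y)$, that the query set is too large, that $y$ overflows, or that the test rejects some approximation of $x-y$. Together these have probability at most $5e^{-L_i}$. So $x$ fails the product with probability at most

$$4\beta+4e^{-L_0}+5\sum_{i\ge1}e^{-L_i}\le\alpha/2.$$

*Far queries.* Let $y$ be far from $S$. Let $D_I$ be the set of points that pass the shortlist. Except with probability $\beta$, we have $|D_I|\le e^{L_I/2}$. Define

$$D_{i-1}=\{x\in D_i:\ x\text{ is active after stage }i\text{ and }\|x-y\|_p\le R_i\}.$$

The set $D_i$ is independent of the randomness of stage $i$ and of the base scheme. Suppose $|D_i|\le e^{L_i/2}$. By a union bound, the following all hold except with probability $5e^{-L_i/2}$:

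- (a) Some $o\in\mathcal P_{K_0}(y)$ satisfies $|o_j-y_j|\le\sigma_j$ for all $j$.
- (b) For each $x\in D_i$ within $R_i$ of $y$, we have $\mathcal P_{K_0}(y)\subseteq\mathcal P_{K_1}(x)$, and $x-y$ satisfies the conclusion of Lemma 18(3).
- (c) For each $x\in D_i$, the test of stage $i$ rejects every approximation of $x-y$.
- (d) No point of $D_i$ at distance more than $R_i$ from $y$ passes the base scheme. Here we use (7).

By (c) and (d), no point of $D_i\setminus D_{i-1}$ passes the product.

By (a) and (b), every point $x\in D_i$ within $R_i$ of $y$ votes for the same candidate $o$. Indeed, take $z_j=0$ where $|x_j-y_j|\le\sigma_j$, and round $(x_j-o_j)/\sigma_j$ to a nearest integer elsewhere. Lemma 12(2) and (8) now give $|D_{i-1}|\le e^{L_{i-1}/2}$, so the induction continues.

At the end, $|D_0|\le e^{L_0/2}$. By (7), no point of $D_0$ passes the base scheme, except with probability $e^{-L_0/2}$. The total error is at most

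$$\beta+5\sum_{i\ge0}e^{-L_i/2}\le\alpha/2.$$

*Cost.* The second carving has stages only when $L_I=O(\ln d)$. The logarithm of its number of strings is then $O(n(n+\ln d))=O(\ln^4d)=O(\eta)$. By (5), the product has

$$\ln\kappa=O(\ln k+M(\Lambda)).$$

It is $(1+\eta)$-add-private, and its expected header length is $O(\eta k+\Lambda+\ln d)$. Lemma 8 completes the proof. ◀

### 5.4 The ℓ_p theorem

▶ **Theorem 21** (Formal version of Theorem 1). *For every $c>1$ and $1\le p\le\infty$, there is a constant $C$ such that the following holds for all $d,k\ge1$, $\alpha\le1/100$ and $\delta\le1/4$. With $\Phi$ as in Theorem 1, the geometric cost in $\ell_p^d$ satisfies*

$$\Phi/C-C\le\Gamma\le C\Phi.$$

*Every filter has space at least $k(\Lambda+\Phi)/C$. There is a pure-DP filter with $\varepsilon\le\Lambda+C\Phi$ and space at most $Ck(\Lambda+\Phi)$.*

**Proof.** *Upper bounds.* If $\Phi=d$, use Proposition 9. This covers $p=\infty$. Otherwise, for $2<p<\infty$, use Proposition 20.

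For $p\le2$, the $p$-stable hash family of [9] has a gap between its near and far collision probabilities that depends only on $c$ and $p$. Hash each value to a random bit and repeat. This gives a one-way protocol with error $\alpha/(2k)$ and $O_{c,p}(\ln(k/\alpha))$ bits. Apply Lemma 8.

*Lower bounds.* Theorem 11 suffices if $p\le2$ or $\Lambda\ge d$. Otherwise it gives

$$\Gamma+O(1)=\Omega_c(\Lambda+\min\{d,\ln k\}),$$

while Proposition 17 gives $\Gamma+\Lambda=\Omega_c(M(\Lambda))$. Adding a small multiple of the second inequality to the first proves the privacy bound. The space bound is the larger of the space bounds in those two results. ◀

## 6 Discussion

**Relation to the partition framework.** The advantage of $\ell_2$ over $\ell_\infty$ found in [8] lasts, in order of magnitude, exactly as long as $\ln(k/\alpha)=o(d)$. Once $\ln(k/\alpha)\ge d$, the net of Proposition 9 is optimal up to constants in every norm, both in privacy and in space. For sets of unbounded size, Theorem 11 gives $\Gamma\ge d/(e^6c^2)-O(1)$. A bounded geometric cost then requires $c=\Omega(\sqrt d)$, whatever the norm.

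**Open problems.** Does Theorem 3 hold at constant error for every norm of bounded local complexity? Our proof for $\ell_p$ uses coordinates to describe a point relative to an approximate centre, and we have no substitute in general. It also remains to determine the cost of one point in an arbitrary norm, and to attain Theorem 1 with polynomial-time algorithms and a short random seed.

## A Proof of Lemma 15

*Part 1.* Let $\|x\|_p,\|y\|_p\le R=6c$, and fix a small $\zeta>0$. For real $a,a'$, put

$$h(a,a')=|a-a'|^p-|a|^p-|a'|^p.$$

This function is continuous, is homogeneous of degree $p$, and vanishes on the axes. So there is $A=A(p,\zeta)$ such that $|h(a,a')|\le\zeta(|a|^p+|a'|^p)$ unless $0<|a|/A\le|a'|\le A|a|$.

Round each nonzero value of $x$ towards zero to the set $\mathcal D=\{\pm(1+\zeta)^j:j\in\mathbb Z\}$, obtaining $\tilde x$. Then $\|x-\tilde x\|_p\le\zeta R$. For $s$ in the underlying measure space and $a\in\mathcal D$, define

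$$F(s,a)=|a|^{p/2}\,\mathbf 1[\tilde x(s)=a],$$

$$G(s,a)=|a|^{-p/2}\,h(a,y(s))\,\mathbf 1\big[|a|/A\le|y(s)|\le A|a|\big].$$

We have $\|F\|_2^2=\|\tilde x\|_p^p\le R^p$. For each $s$, only $O_{p,\zeta}(1)$ values of $a$ contribute to $G$, so $\|G\|_2^2=O_{p,\zeta}(R^p)$. Moreover,

$$\Big|\langle F,G\rangle+\|\tilde x\|_p^p+\|y\|_p^p-\|\tilde x-y\|_p^p\Big|\le2\zeta R^p.$$

The holder of $x$ sends a rounded value of $\|F\|_2$ and the signs of $O_{c,p,\zeta}(1)$ shared Gaussian projections of $F$. The signs for $F$ and $G$ disagree with probability equal to their angle divided by $\pi$. The receiver can therefore estimate $\langle F,G\rangle+\|\tilde x\|_p^p$ to within $\zeta$, with probability $2/3$, as in [17]. For $\zeta$ small in terms of $c$ and $p$, this distinguishes near pairs from far pairs.

*Part 2.* Divide both inputs by $6c$ and apply the homeomorphism. Far inputs are more than $1/6$ apart after scaling, so their images are more than $\rho$ apart, for some $\rho=\rho(E)>0$. Near inputs are at most $1/(6c)$ apart after scaling, so for large $c$ their images are at most $\rho/2$ apart. The Gaussian hash family of [9] distinguishes these cases with $O(1)$ bits. ◀

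## B Proof of Lemma 18

Choose $\zeta\in(0,\frac12)$ such that $a_1:=(1+\zeta)^p$ is smaller than $a_2:=(1-\zeta)^pc^p$. Let $\tau^p=\gamma_0/L$ for a small constant $\gamma_0$. With independent uniform $U_j\in(0,1)$, put

$$\tau_j=\tau U_j^{1/p},\qquad \sigma_j=\zeta\tau_j/4,$$

$$F(w)=\sum_j\mathbf 1[|w_j|>\tau_j]\,\max\{|w_j|,\tau\}^p.$$

The test accepts $w$ if $F(w)\le(a_1+a_2)/2$.

Let $w$ be an approximation of $v$. If $|w_j|>\tau_j$, then $|w_j|\le(1+\zeta)|v_j|$. If $(1-\zeta)|v_j|>\tau_j$, then $|w_j|\ge(1-\zeta)|v_j|$. Each summand of $F$ is nondecreasing in $|w_j|$, so

$$F((1-\zeta)v)\le F(w)\le F((1+\zeta)v).$$

For fixed $v$, we have $\mathbb EF(v)=\|v\|_p^p$. Also, $F(v)/\tau^p$ is a nonnegative constant plus a sum of independent Bernoulli variables. Chernoff bounds give failure probability $e^{-\Omega(1/\tau^p)}$ in part 1 and $e^{-\Omega(\|v\|_p^p/\tau^p)}$ in part 2. Taking $\gamma_0$ small proves both parts.

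For part 3, every $\lambda>0$ satisfies

$$\sum_j\Pr[|v_j|>\lambda\sigma_j]\le C_1LR^p\lambda^{-p}.$$

Take $C$ much larger than $C_1$. At $\lambda=1$, a Chernoff bound shows that more than $n$ coordinates exceed their precision with probability at most $2^{-n}$. At $\lambda=e^n$, a union bound gives probability at most $ne^{-pn}$. Both are at most $e^{-L}/2$. ◀

## C Proof of Lemma 19

Put $\gamma=L/(2d)\le\frac12$ and $\theta=\frac12-\frac1p$. Let $\pi_0$ be the probability density proportional to $(1-z^2)_+^{p+1}$, and let $\pi_1$ be the standard Cauchy density. Define

$$\pi=(1-\gamma)\pi_0+\gamma\pi_1,\qquad \pi_\sigma(w)=\prod_j\frac{\pi(w_j/\sigma_j)}{\sigma_j}.$$

Draw a unit-rate Poisson process of pairs $(o,s)\in\mathbb R^d\times\mathbb R_+$, independently of $\sigma$. Let $\mathcal O$ be its set of first coordinates, and put

$$\mathcal P_K(x)=\{o:\ s\le K\pi_\sigma(o-x)\}.$$

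*Parts 1 and 2.* Given $\sigma$, the number of points that satisfy part 1 is Poisson with mean at least $e^{2L}(1-\gamma)^d\ge e^L$. So it is zero with probability at most $e^{-L}$. The size of $\mathcal P_K(x)$ has mean $K$, and Markov's inequality gives part 2.

*A one-dimensional estimate.* We claim that

$$\mu(a):=\int\pi(z-a)^{1+\theta}\pi(z)^{-\theta}\,dz\le1+Ca^2+C\gamma^{-\theta}\min\{|a|^{p+1},|a|\}. \tag{9}$$

For $|a|\ge1$, this follows from $\pi(z-a)/\pi(z)\le C(1+a^2)/\gamma$ and $2\theta\le1$.

For $|a|<1$, put $\Delta(z)=\pi(z-a)-\pi(z)$, so that $\int\Delta=0$. For $r\ge-1$,

$$(1+r)^{1+\theta}-1-(1+\theta)r\le C\min\{r^2,|r|^{1+\theta}\}.$$

Taking $r=\Delta/\pi$ and integrating against $\pi$ gives

$$\mu(a)-1\le C\int\min\big\{\Delta^2/\pi,\ |\Delta|^{1+\theta}/\pi^\theta\big\}.$$

First consider the set where $\big||z|-1\big|\ge|a|$. There,

$$|\pi_0(z-a)-\pi_0(z)|\le C|a|(1-|z|)_+^p,\qquad |\pi_1(z-a)-\pi_1(z)|\le C|a|\pi_1(z).$$

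Comparing each difference with the corresponding component of $\pi$ shows that the integral of $\Delta^2/\pi$ over this set is at most $Ca^2$.

The remaining set has length at most $4|a|$ and lies in $[-2,2]$. On it, $\pi\ge\gamma/C$ and $|\Delta|\le C(|a|^{p+1}+\gamma|a|)$. So the integral of $|\Delta|^{1+\theta}/\pi^\theta$ over it is at most $C(\gamma^{-\theta}|a|^{p+1}+a^2)$. This proves (9).

*Part 3.* Let $v=x-y$ and $a_j=v_j/\sigma_j$. By Appendix B, $|a_j|=w_jU_j^{-1/p}$, where $w_j=O(L^{1/p}|v_j|)$. Since $p>2$, we have $\mathbb Ea_j^2\le Cw_j^2$. Integrating the tail bound $\Pr[|a_j|>\lambda]\le(w_j/\lambda)^p$ gives

$$\mathbb E\min\{|a_j|^{p+1},|a_j|\}\le Cw_j^p.$$

The $a_j$ are independent, so (9) yields

$$\ln\mathbb E\prod_j\mu(a_j)\le CL^{2/p}\|v\|_2^2+C(d/L)^\theta L\|v\|_p^p\le C'R^pM(L).$$

The last step uses $\|v\|_2^2\le d^{1-2/p}\|v\|_p^2$ and $\theta\le1-2/p$.

Finally, $(A-B)_+\le A^{1+\theta}B^{-\theta}$ for $A,B>0$. Therefore

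$$\mathbb E\,|\mathcal P_K(x)\setminus\mathcal P_{K'}(y)|=\mathbb E\int\big(K\pi_\sigma(o-x)-K'\pi_\sigma(o-y)\big)_+\,do\le K^{1+\theta}K'^{-\theta}e^{C'R^pM(L)}.$$

Since $L\le M(L)$, this is at most $e^{-L}$ when $\ln K'\ge C(\ln K+R^pM(L))$ for a sufficiently large $C$. Markov's inequality proves part 3. ◀
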